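# A Reflection Law for Principal Components after Supervised Deflation

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised and unsupervised dimension reduction are often combined by fitting response-guided directions, projecting them out, and applying PCA to what remains. We determine the limiting predictive information in the resulting space for a factor model with $p/n\to\gamma$ and an arbitrary response link. The information is described by a matrix for which smaller is better. Residual PCA replaces each eigenvalue $x>\sqrt\gamma$ of this matrix by $\gamma/x$ and leaves the others unchanged. This reflection law holds for block partial least squares at every depth $o(n)$ and for nonlinear adaptive procedures, uniformly over the tuning parameters. Improving the supervised block can therefore make the combined space worse. With one factor, either the residual block is useless or the combined space is no better than PCA without labels, and up to half of the signal captured by PCA can be lost. We also derive an exact recursion for partial least squares subspaces and show that appending ordinary principal components approaches the minimax limit geometrically fast. Finally, we find the transition at logarithmic depth that occurs when the predictor–response cross-covariance is zero.

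## 1 Introduction

When the number of predictors $p$ is comparable to or larger than the sample size $n$, a fitted loading space contains only part of the signal. For principal component analysis (PCA), that part is known exactly. A factor is visible when its strength exceeds $\sqrt{p/n}$, and its overlap with the sample eigenvector has an explicit limit (Baik et al. 2005; Paul 2007; Benaych-Georges and Nadakuditi 2012).

Partial least squares (PLS) instead uses a Krylov space generated by the predictor–response cross-covariance (Helland 1988). Chun and Keleş (2010) and Cook and Forzani (2019) study its consistency, and Ding and Trogdon (2022) analyze the associated iteration on spiked matrices. Recent work treats phase transitions for the singular-vector form of PLS (Gjølbye et al. 2026) and optimal spectral and Krylov filters for linear regression (Lecoiu et al. 2026; Lu et al. 2026). These results do not describe PCA applied after a fitted supervised space has been removed.

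Several methods use such a residual step. Fearn (2000) computes principal directions orthogonal to the cross-covariance. Linear optimal low-rank projection (LOL) combines class-mean differences with class-centered principal directions (Vogelstein et al. 2021). Supervised–Residual Dimension Reduction (SRDR), due to Zhong et al. (2026), removes an entire block Krylov space before applying PCA, so that the added directions do not duplicate the supervised ones. Its perturbation bounds need the sample covariance to be accurate in operator norm, which fails when $p/n$ has a positive limit. They also treat the tuning parameters as fixed. Whether residual directions supply what the supervised block has missed is thus left open in the regime for which the method was designed.

We answer this question for factor models. Each loading space $S$ has a matrix $R(S)$ that determines its Bayes risk for every downstream task. If $K$ is the supervised space, then

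$$
R(K+\text{residual principal directions})=\rho\{R(K)\}+o_P(1),
\qquad
\rho(x)=\begin{cases}x,&x\le\sqrt\gamma,\\ \gamma/x,&x>\sqrt\gamma.\end{cases}
\tag{1}
$$

The response distribution, the supervised algorithm, and its depth enter only through $R(K)$. Since $\rho$ is decreasing wherever residual PCA has an effect, supervision works against the residual step. Ordinary principal components do not have this defect.

The proofs use Gaussian conditioning on adaptive matrix–vector products (Bayati and Montanari 2011; Bolthausen 2014; Simchowitz et al. 2018; Montanari and Wu 2022). The recursion we obtain for PLS has the form of the state evolution of approximate message passing with Gaussian priors (Lesieur et al. 2017; Montanari and Venkataramanan 2021). The lower bound is a cavity argument of the kind used by Miolane (2017). The main new result is (1), together with its consequences for the order in which the two blocks should be fitted.

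## 2 Methods

### 2.1 Problem setup

The observations are independent copies of $(x,Y)$, where

$$
x=U\Lambda^{1/2}f+z,\qquad z\sim N(0,I_p),\qquad z\perp(f,Y).
$$

The factor $f\in\mathbb R^k$ has mean zero and identity covariance. The joint law of $(f,Y)$ is fixed and otherwise arbitrary. The matrix $\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_k)\succ0$ is fixed, $U$ is deterministic with $U^\top U\to I_k$, and $p/n\to\gamma\in(0,\infty)$. After centering and scaling, the XOR and continuous-response designs of Zhong et al. (2026) have this form.

Dividing the data matrix by $\sqrt n$ gives

$$
X=\Phi\Lambda^{1/2}U^\top+Z,
$$

where $\Phi^\top\Phi\to I_k$ and $Z$ has independent $N(0,1/n)$ entries. Sample centering only replaces $\mathbb R^n$ by a fixed subspace of dimension $n-1$, so we omit it.

We write $P_S$ for the orthogonal projector onto $S$. Scalar functions act on symmetric matrices through their eigenvalues, and matrix errors are in operator norm. Throughout, $m_n=o(n)$ and $k\le b_n=o(n)$ are deterministic.

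### 2.2 Adaptive supervised subspaces

**Definition 2.1.** Let $\mathcal F_0$ be generated by $\Phi$, the responses, and any randomization independent of $Z$. For $j=1,\dots,m_n$, choose an $\mathcal F_{j-1}$-measurable unit vector $t_j\in\mathbb R^n$ orthogonal to its predecessors. Put

$$
T_j=\operatorname{span}(t_1,\dots,t_j),\qquad K_j=X^\top T_j,
$$

and let $\mathcal F_j$ be generated by $\mathcal F_{j-1}$, $X^\top t_j$, and $XP_{K_j}$. We call $K_j$ an *adaptive supervised space*, with $K_0=\{0\}$.

Each new direction may thus depend in any way on the responses and on the loadings and scores already computed. It may even depend on the latent factors. One example is the span of the first-layer gradients of a network trained from zero first-layer weights.

The main example is block PLS. Let $h(Y)\in\mathbb R^q$ be centered, square-integrable response features, and let $H$ have rows $h(Y_i)^\top/\sqrt n$. Orthonormalizing the columns of $[H,XX^\top H,\dots]$ gives

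$$
\mathcal K(a):=K_{aq}=\operatorname{col}[X^\top H,\,(X^\top X)X^\top H,\,\dots,\,(X^\top X)^{a-1}X^\top H].
$$

### 2.3 Residual and ordinary principal subspaces

Let $V_b$ be the span of the $b$ leading right singular vectors of $X$. Let $S_{j,b}$ be the sum of $K_j$ and the span of the $b$ leading right singular vectors of $X(I-P_{K_j})$. The SRDR space, in exact arithmetic, is $S(a,b)=S_{aq,b}$ for the block PLS sequence. We consider $b\ge k$, since a smaller budget gives a smaller space.

### 2.4 Prediction from a loading space

For a subspace $S\subseteq\mathbb R^p$, define

$$
E(S)=U^\top(I-P_S)U,\qquad R(S)=L\,E(S)\,L-\gamma I,\qquad L=(\Lambda+\gamma I)^{1/2}.
$$

Put $\Gamma=U^\top U-E(S)$. By sufficiency, observing the scores $P_Sx$ of a new subject is equivalent to observing $\Gamma^{1/2}\Lambda^{1/2}f+N(0,I_k)$.

If $R(S')\preceq R(S)$, the scores on $S$ can therefore be simulated from those on $S'$ by a linear map and independent noise. Then $S'$ has no larger Bayes risk for any loss and any response generated by the factors. For bounded losses the risk is continuous in $R$, so limits of $R$ give limits of risks. The zero space has $R\to\Lambda$.

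## 3 Theoretical Properties

### 3.1 The reflection law

**Theorem 3.1** (Reflection law). *For every sequence of adaptive supervised spaces,*

$$
\max_{0\le j\le m_n}\ \max_{k\le b\le b_n}\ \big\|R(S_{j,b})-\rho\{R(K_j)\}\big\|\to0
$$

*in probability. Moreover, $-o_P(1)I\preceq R(K_j)\preceq\Lambda+o(1)I$ uniformly in $j$.*

The case $j=0$ is the classical formula for PCA, $R(V_b)\to\rho(\Lambda)$. Because the convergence is simultaneous, the theorem covers any data-dependent choice of $(j,b)$, including cross-validation. The proof is given in Appendix A.3.

**Corollary 3.2** (Comparison with the separate blocks). *Write $K=K_j$, $S=S_{j,b}$, and $V=V_k$. The following hold up to errors that are $o_P(1)$ uniformly in $(j,b)$.*

1. *Let $c$ be a unit eigenvector of $R(K)$ with eigenvalue $x$. If $x\le\sqrt\gamma$, then $c^\top R(S)c=c^\top R(K)c$. Otherwise, $c^\top R(S)c\ge c^\top R(V)c$.*
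2. *If $R(K)\succ\sqrt\gamma I$, then PCA dominates the mixed space:*
$$R(S)-R(V)=\gamma\{R(K)^{-1}-\Lambda^{-1}\}\succeq0.$$
3. *In all cases, $\operatorname{tr}R(K+V)\le\operatorname{tr}R(S)$ and $R(S)\preceq\sqrt\gamma I$.*

There is thus a basis of the factor space along which the mixed space never improves on the better of the supervised block and PCA.

For one factor of strength $\ell>\sqrt\gamma$, the captured signal is $1-E(S)=\{\ell-R(S)\}/(\ell+\gamma)$. As supervision improves $R(K)$ from $\ell$ to $\sqrt\gamma$, the value $R(S)$ worsens from $\gamma/\ell$ to $\sqrt\gamma$. Beyond that point the residual block contributes nothing. At the turning point,

$$
\frac{\text{signal captured by the mixed space}}{\text{signal captured by PCA}}\to\frac{\ell}{\ell+\sqrt\gamma}.
\tag{2}
$$

This ratio tends to $1/2$ as $\ell\downarrow\sqrt\gamma$.

*Remark 3.3* (Scope of the comparison). With several factors, a mixed space can outperform both separate blocks by relying on supervision for some factors and on PCA for others. Part 3 compares traces and does not assert a matrix ordering between $R(K+V)$ and $R(S)$. The results describe the information in a loading space and exclude the error of fitting a downstream learner.

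### 3.2 Exact recursion for block Krylov spaces

Let $A=\operatorname{Cov}\{f,h(Y)\}$ and assume $\Omega=\operatorname{Cov}\{h(Y)\}-A^\top A\succ0$. The matrix $J=A\Omega^{-1}A^\top$ measures the linear information in the response. Define the order-preserving maps

$$
\begin{aligned}
\mathcal A(\Delta)&=\gamma(\gamma I+\Lambda-\Lambda^{1/2}\Delta\Lambda^{1/2})^{-1},\\
\mathcal B(E)&=(I+J+\Lambda-\Lambda^{1/2}E\Lambda^{1/2})^{-1},
\end{aligned}
$$

and let $\mathcal T=\mathcal A\circ\mathcal B$. The PCA error function is

$$
e(x)=\begin{cases}1,&x\le\sqrt\gamma,\\[2pt] \dfrac{\gamma(x+1)}{x(x+\gamma)},&x>\sqrt\gamma.\end{cases}
$$

**Theorem 3.4** (One recursion with two starting points). *For fixed $a\ge0$ and $k\le b\le b_n$, in probability,*

$$
E\{\mathcal K(a)\}\to\mathcal T^a(I),\qquad E\{\mathcal K(a)+V_b\}\to\mathcal T^a\{e(\Lambda)\}.
$$

*Consequently, $R\{S(a,b)\}\to\rho\{L\mathcal T^a(I)L-\gamma I\}$. These three limits also hold when the coordinates of $z$ are i.i.d. with mean zero, variance one, and all moments finite.*

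Ordinary principal components improve the starting point of the recursion, whereas residual components reflect its end point. Suppose $k=1$, $\ell>\sqrt\gamma$, $J>0$, and $a\ge1$. Then $\mathcal T$ is strictly increasing and $\mathcal T\{e(\ell)\}<e(\ell)$. Hence $\mathcal K(a)+V_1$ is strictly better in the limit than PCA, PLS of order $a$, and SRDR of order $a$.

As $J$ runs from $0$ to $\infty$, the limit of $R\{\mathcal K(a)\}$ runs continuously from $\ell$ to $0$. The worst ratio (2) is therefore attained at every fixed order $a\ge1$.

A related loss occurs when the response is regressed out before PCA, as in LOL.

**Proposition 3.5** (Response-centered PCA). *Let $V_b'$ be the leading $b$-dimensional right singular space of $(I-P_{\operatorname{col}H})X$, with $k\le b\le b_n$. Put $N=\Lambda^{1/2}(I+J)^{-1}\Lambda^{1/2}$. If $N\succ\sqrt\gamma I$, then*

$$
E\{\mathcal K(1)+V_b'\}^{-1}\to\gamma^{-1}\Lambda+(1-\gamma^{-1})N(I+N)^{-1}
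$$

*in probability. In the limit, this space is dominated by PCA if $\gamma>1$ and dominates PCA if $\gamma<1$.*

Both results are proved in Appendix A.4.

### 3.3 Optimality of ordinary principal components

**Theorem 3.6** (Minimax limit). *Suppose no $\ell_i$ equals $\sqrt\gamma$, and put $\tau=\max_i\min(\ell_i^2/\gamma,\gamma/\ell_i^2)<1$.*

1. *The map $\mathcal T$ has a unique fixed point $E_*$ with $0\preceq E_*\preceq e(\Lambda)$. For every $J$,*
$$\|\mathcal T^a\{e(\Lambda)\}-E_*\|\le\tau^a.$$
2. *Let $(f,Y)$ be jointly Gaussian, let $h(Y)=Y$, and draw the entries of $U$ independently from $N(0,1/p)$. Every data-dependent space $\widehat S$ of dimension at most $m_n$ satisfies*
$$\mathbb E\,E(\widehat S)\succeq E_*-o(1)I.$$

The space $\mathcal K(a)+V_k$ thus comes within $\tau^a$ of $E_*$ for every loading matrix and every response law with the given $J$. No method can improve on $E_*$ over that whole class. SRDR has no such guarantee uniform in $J$, because (2) occurs at every order. The proof is given in Appendix A.5.

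### 3.4 Zero cross-covariance

Classes with equal means are a principal motivation for SRDR. In that case $J=0$ and $\mathcal T(I)=I$. At fixed order, PLS captures nothing and SRDR has the same limit as PCA. Growing orders behave differently.

**Theorem 3.7** (Transition at logarithmic depth). *Let $k=q=1$, $\|U\|=1$, $J=0$, $p=\gamma n+O(\sqrt n)$, and $\theta=\ell/\sqrt\gamma>1$. Assume $f$ and $h(Y)$ have finite fourth moments. There are random variables $\xi_n$, converging in law to a positive multiple of $\chi_1^2$, such that*

$$
\max_{a\le m_n}\left|R\{\mathcal K(a)\}-\frac{\ell+(\gamma/\ell)x_a}{1+x_a}\right|\to0
$$

*in probability, where $x_a=\xi_n\theta^{2a}/n$.*

PLS therefore catches up with PCA at depth $\log n/(2\log\theta)+O_P(1)$, although its population starting vector is zero. By Theorem 3.1, SRDR matches PCA before and after this window and is worse inside it. The proof is given in Appendix A.6.

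## 4 Numerical Illustration

Table 1 evaluates the limiting formulas; no simulation is involved. Two supervised steps make SRDR lose almost one third of the signal that PCA finds without labels. The same two steps, combined with one ordinary principal component, are nearly optimal.

**Table 1** Limiting captured signal $1-E$ for one factor, $\ell=\gamma=4$, and $\operatorname{Corr}^2\{f,h(Y)\}=0.1$. Higher is better. The optimal value $1-E_*$ is $0.383$.

| Krylov order $a$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| PLS | 0 | 0.091 | 0.244 | 0.342 | 0.374 |
| PLS with residual PCA | 0.375 | 0.347 | 0.256 | 0.342 | 0.374 |
| PLS with ordinary PCA | 0.375 | 0.382 | 0.383 | 0.383 | 0.383 |

## 5 Discussion

Among all additions of a given dimension, residual principal directions capture the most sample variance. This does not make them the most informative. Deflation weakens the factors while leaving the noise level essentially unchanged, so the remaining signal is harder to estimate. The reflection law shows that this cost exceeds the gain from supervision as long as all factors remain visible. In the model studied here, the remedy is to compute principal components first and orthogonalize the Krylov directions against them.

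The analysis assumes isotropic noise, finitely many factors, and exact arithmetic. Numerical-rank truncation changes the supervised space and is not covered. The lower bound concerns the least favorable response law with a given $J$, and nonlinear methods can do better for particular non-Gaussian laws. Whether a version of (1) holds for correlated noise remains open.

## Appendix A Technical results and proofs

### A.1 Conditioning on the supervised block

Let $v_j$ be the normalization of $(I-P_{K_{j-1}})X^\top t_j$. Put

$$
\Delta_j=\Phi^\top(I-P_{T_j})\Phi,\qquad Z_j=(I-P_{T_j})Z(I-P_{K_j}).
$$

**Lemma A.1.**

1. *The matrix $Z-Z_j$ is $\mathcal F_j$-measurable. Given $\mathcal F_j$, the entries of $Z_j$ in orthonormal bases of $T_j^\perp$ and $K_j^\perp$ are independent $N(0,1/n)$.*
2. *On an enlarged probability space there are independent vectors $g_j\sim N(0,I_p/n)$ and $\tilde g_j\sim N(0,I_n/n)$, independent of $\mathcal F_0$, such that*
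$$
\begin{aligned}
X^\top t_j&\equiv U\Lambda^{1/2}\Phi^\top t_j+g_j \pmod{K_{j-1}},\\
Xv_j&\equiv\Phi\Lambda^{1/2}U^\top v_j+\tilde g_j \pmod{T_j}.
\end{aligned}
\tag{3}
$$
3. *Uniformly in $j\le m_n$, $E(K_j)=\mathcal A(\Delta_j)+o_P(1)$.*

*Proof.* We prove part 1 by induction. Given $\mathcal F_{j-1}$, revealing $X^\top t_j$ amounts to revealing $Z_{j-1}^\top t_j$. This vector is independent of $Z'=(I-t_jt_j^\top)Z_{j-1}$. It determines $v_j$, which is almost surely well defined. Revealing $Xv_j$ then amounts to revealing $Z'v_j$, which is independent of $Z'(I-v_jv_j^\top)=Z_j$.

For part 2, obtain $g_j$ by adding to $Z_{j-1}^\top t_j$ an independent Gaussian vector with covariance $P_{K_{j-1}}/n$. Obtain $\tilde g_j$ by adding to $Z'v_j$ one with covariance $P_{T_j}/n$. Each completed vector has the stated law conditionally on everything before it, and (3) holds.

For part 3, let $B=\Lambda^{1/2}\Phi^\top[t_1,\dots,t_j]$ and $G=[g_1,\dots,g_j]$. By (3) and induction, $K_j=\operatorname{col}(UB+G)$. Since $m_n=o(n)$, the standard singular-value bounds for Gaussian matrices give

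$$
G^\top G=\gamma I+o_P(1),\qquad U^\top G=o_P(1).
$$

These bounds hold at $j=m_n$ and hence simultaneously for all smaller $j$. Also $\|B\|=O_P(1)$ uniformly. Therefore

$$
E(K_j)=I-B(B^\top B+\gamma I)^{-1}B^\top+o_P(1)=\gamma(\gamma I+BB^\top)^{-1}+o_P(1).
$$

Finally, $BB^\top=\Lambda-\Lambda^{1/2}\Delta_j\Lambda^{1/2}+o_P(1)$. No independence between $B$ and $G$ has been used. □

### A.2 Spectral measures of a spiked matrix

The next lemma records the calculation of Benaych-Georges and Nadakuditi (2012) in the form needed here. For $x\ge0$, put $\bar e(x)=1$ if $x\le\sqrt\gamma$, and $\bar e(x)=(x+\gamma)/\{x(x+1)\}$ otherwise. Direct substitution gives

$$
(\gamma+x)e(x)=\gamma+\rho(x),\qquad(1+x)\bar e(x)=1+\rho(x),\qquad x\,e(x)\bar e(x)=\rho(x).
\tag{4}
$$

**Lemma A.2.** *Let $Z$ have $n+o(n)$ rows, $p+o(n)$ columns, and independent $N(0,1/n)$ entries. Let $M=\sum_{i\le k}\sqrt{x_{i,n}}\,\phi_iw_i^\top+Z$, where $x_{i,n}\to x_i\ge0$ and both deterministic families $(\phi_i)$ and $(w_i)$ are asymptotically orthonormal.*

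1. *Consider the matrix spectral measure of $\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$ with respect to the vectors $(\phi_i,0)$ and $(0,w_i)$. It converges weakly in probability to a block-diagonal measure with $2\times2$ blocks $\nu_{x_i}$ depending only on $x_i$ and $\gamma$.*
2. *If the $b$ leading singular pairs are deleted from this measure, with $k\le b\le b_n$, the limiting blocks become $C_i\nu_{\rho(x_i)}C_i$, where $C_i=\operatorname{diag}\{\bar e(x_i),e(x_i)\}^{1/2}$.*
3. *Let $M=BW^\top+Z$, with $B,W$ deterministic and $W^\top W=I_k$. Let $P_b$ project onto its $b$ leading right singular vectors. For every $\epsilon>0$,*
$$
\Pr\Big\{\max_{k\le b\le b_n}\|W^\top(I-P_b)W-e(B^\top B)\|>\epsilon\Big\}=o(1/n).
$$
*The bound is uniform over $W$, over $B$ of bounded norm, and over dimensions within $m_n$ of $(n,p)$.*

*Proof.* For nonreal $s$, let $D$ solve

$$
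s^2=(1+D)(1+\gamma D)/D,\qquad |D|<\gamma^{-1/2}.
$$

By orthogonal invariance and the Marchenko–Pastur law, the expected resolvent of the symmetrized noise matrix is block scalar, with limits $(1+\gamma D)/s$ and $(1+D)/s$. Its bilinear forms are Lipschitz in $Z$, so each fixed deviation has exponentially small probability. The Woodbury identity then gives the limiting blocks

$$
\int\frac{d\nu_x(t)}{s-t}=\frac1{1-xD}
\begin{pmatrix}(1+\gamma D)/s&\sqrt x\,D\\ \sqrt x\,D&(1+D)/s\end{pmatrix}.
$$

Continuous functions vanishing at infinity are uniform limits of linear combinations of resolvents. This proves part 1, with exponentially small deviation probabilities for each such test function.

On the bulk, where $|1-\sqrt\gamma|<|s|<1+\sqrt\gamma$, the boundary values satisfy $|D|^2=1/\gamma$. The density of $\nu_x$ there is

$$
\frac{-\operatorname{Im}D}{\pi|1-xD|^2}
\begin{pmatrix}(\gamma+x)/s&\sqrt x\\ \sqrt x&(1+x)/s\end{pmatrix}.
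$$

The nonzero edges carry no atoms, because the transform has at most an inverse-square-root singularity there. The only possible atoms are at zero and, if $x>\sqrt\gamma$, at the two outliers where $D=1/x$. Using $d(s^2)/dD=\gamma-x^2$, their residues sum to $\operatorname{diag}\{1-\bar e(x),1-e(x)\}$.

For $x>\sqrt\gamma$, on the bulk,

$$
|1-xD|^2=(x^2/\gamma)\,|1-(\gamma/x)D|^2.
$$

Thus $\nu_x$ without its outliers has the same density as $C\nu_{\gamma/x}C$, where $C=\operatorname{diag}\{\bar e(x),e(x)\}^{1/2}$. Both measures have total mass $C^2$, so their atoms at zero also agree.

Fix $\eta>0$. By interlacing and Gaussian concentration of singular values, outside an event of exponentially small probability,

$$
s_{k+1}(M)<1+\sqrt\gamma+\eta,\qquad s_{b_n}(M)>1+\sqrt\gamma-\eta.
$$

The deleted spectral projector therefore lies between those of $\{|s|>1+\sqrt\gamma+\eta\}$ and $\{|s|>1+\sqrt\gamma-\eta\}$. Letting $\eta\downarrow0$ proves part 2.

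After diagonalizing $B^\top B$, the same argument proves part 3 along any sequence whose singular values converge. Uniformity follows by passing to subsequences and using the continuity of $e$. □

### A.3 Proof of the reflection law

*Proof of Theorem 3.1.* Write $E=E(K_j)$ and $N_j=\Lambda^{1/2}\Delta_j\Lambda^{1/2}$. By Lemma A.1(3), $E$ is bounded away from singularity with probability tending to one, and

$$
N_j=L^2-\gamma E^{-1}+o_P(1)
\tag{5}
$$

uniformly in $j$. Since $N_j\succeq0$ and $E\preceq U^\top U$, the stated bounds on $R(K_j)$ follow.

The identity $K_j=X^\top T_j$ implies $P_{T_j}X(I-P_{K_j})=0$. Write $(I-P_{K_j})U=WE^{1/2}$, where $W$ has orthonormal columns in $K_j^\perp$. Then

$$
X(I-P_{K_j})=(I-P_{T_j})\Phi\Lambda^{1/2}E^{1/2}W^\top+Z_j.
$$

Condition on $\mathcal F_j$. On the event $\|\Phi\|\le2$, Lemma A.1(1) allows us to apply Lemma A.2(3). A union bound over $j\le m_n$ and (5) give, uniformly in $(j,b)$,

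$$
\begin{aligned}
E(S_{j,b})&=E^{1/2}\,e(E^{1/2}N_jE^{1/2})\,E^{1/2}+o_P(1)\\
&=E^{1/2}\,e(E^{1/2}L^2E^{1/2}-\gamma I)\,E^{1/2}+o_P(1).
\end{aligned}
$$

Put $Q=LE^{1/2}$ and $R=R(K_j)$, so that $QQ^\top=R+\gamma I$. The singular value decomposition of $Q$ and the first identity in (4), which holds for all real $x$, yield

$$
Q\,e(Q^\top Q-\gamma I)\,Q^\top=(R+\gamma I)\,e(R)=\gamma I+\rho(R).
$$

The left side is $LE(S_{j,b})L+o_P(1)$. This proves the theorem. □

*Proof of Corollary 3.2.* Up to uniformly vanishing errors, $0\preceq R\preceq\Lambda$, $R(S)=\rho(R)$, and $R(V)=\rho(\Lambda)$. The case $x\le\sqrt\gamma$ of part 1 is immediate. If $x>\sqrt\gamma$, then $xcc^\top\preceq\Lambda$, so

$$
c^\top\rho(\Lambda)c\le\gamma\,c^\top\Lambda^{-1}c\le\gamma/x=c^\top\rho(R)c.
$$

Part 2 follows because inversion reverses the matrix order. For part 3, $R(K+V)$ lies below both $R(K)$ and $R(V)$. Summing part 1 over an eigenbasis gives the trace inequality. The last claim follows from $\rho\le\sqrt\gamma$. □

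### A.4 Proof of the recursion

*Proof of Theorem 3.4.* For block PLS, $T_{j+q}=\operatorname{col}H+XK_j$ and $T_j\subseteq T_{j+q-1}$. The second relation in (3) therefore gives

$$
T_{j+q}=\operatorname{col}[H,\ \Phi B+\tilde G],
\tag{6}
$$

where $B=\Lambda^{1/2}U^\top[v_1,\dots,v_j]$ and $\tilde G=[\tilde g_1,\dots,\tilde g_j]$.

Uniformly in $j$, the Gram matrix of $[\Phi,H,\Phi B+\tilde G]$ is within $o_P(1)$ of the covariance matrix of $(f,h(Y),B^\top f+\zeta)$. Here $B$ is treated as fixed and $\zeta$ is independent standard Gaussian noise. The error covariance of the best linear predictor of $f$ from the last two blocks is $(I+J+BB^\top)^{-1}$. Hence $\Delta_{j+q}=\mathcal B\{E(K_j)\}+o_P(1)$. With Lemma A.1(3), this gives

$$
E\{\mathcal K(a+1)\}=\mathcal T[E\{\mathcal K(a)\}]+o_P(1)
\tag{7}
$$

uniformly over $(a+1)q\le m_n$. The first limit follows, and Theorem 3.1 gives the third.

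For the second limit, write $H=\Phi A+H_\perp$. Then $\Phi^\top H_\perp\to0$ and $H_\perp^\top H_\perp\to\Omega$. Condition on $(\Phi,H)$, and regard the columns of $H_\perp\Omega^{-1/2}$ as left vectors of additional factors of strength zero.

The matrix $E\{\mathcal K(a)+V_b\}$ is a Schur complement in the Gram matrix of

$$
(I-P_{V_b})[U,\ X^\top H,\ \dots,\ (X^\top X)^{a-1}X^\top H].
$$

Its entries are linear combinations of moments of the measure in Lemma A.2(2). These moments converge because $\|X\|$ is bounded with probability tending to one. The limiting Krylov block is nonsingular, since the zero-strength factors contribute a positive definite moment matrix tensored with $\Omega$.

Put $D_u=e(\Lambda)^{1/2}$ and $D_f=\bar e(\Lambda)^{1/2}$. Consider a second model with parameters

$$
\Lambda^\circ=\rho(\Lambda),\qquad A^\circ=D_fA,\qquad\Omega^\circ=\Omega,
$$

so that $J^\circ=D_fJD_f$. By Lemma A.2, the limiting Gram matrix above equals that of $[UD_u,X^\top H,\dots]$ in the second model, with no directions deleted. The first limit, applied to that model, gives

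$$
E\{\mathcal K(a)+V_b\}\to D_u(\mathcal T^\circ)^a(I)D_u.
$$

The identities (4) imply

$$
\mathcal B(D_uED_u)=D_f\mathcal B^\circ(E)D_f,\qquad
\mathcal A(D_f\Delta D_f)=D_u\mathcal A^\circ(\Delta)D_u.
\tag{8}
$$

The limit is therefore $\mathcal T^a(D_u^2)$, as claimed.

For non-Gaussian noise we use the anisotropic law of Knowles and Yin (2017). Under the stated moment assumptions, deterministic bilinear forms of the symmetrized noise resolvent converge in probability to the same limits as in Lemma A.2. The Marchenko–Pastur law and $\|Z\|\to1+\sqrt\gamma$ also hold. Thus Lemma A.2(1–2) remains valid, and the first two limits are unchanged.

For fixed $a$, each moment of the residual covariance with respect to $(I-P_{\mathcal K(a)})U$ is a continuous function of finitely many Gram entries of $U,X^\top XU,\dots$ and the Krylov vectors. Its spectral measure therefore has the Gaussian-case limit, with no atom at the upper edge. By interlacing, the projector comparison in Lemma A.2 applies to the residual matrix. This gives the third limit. □

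*Proof of Proposition 3.5.* We have $\mathcal K(1)=\operatorname{col}(UB+G)$, where $BB^\top\to\Lambda-N$ and $G=Z^\top[t_1,\dots,t_q]$. Given $(\Phi,H)$, the matrix $G$ is independent of $V_b'$, so $P_{V_b'}G=o_P(1)$. Lemma A.2(3) gives $E(V_b')\to E_0=e(N)$. Hence

$$
E\{\mathcal K(1)+V_b'\}=E_0-E_0B(B^\top E_0B+\gamma I)^{-1}B^\top E_0+o_P(1).
$$

Its inverse converges to $e(N)^{-1}+(\Lambda-N)/\gamma$. For $x>\sqrt\gamma$,

$$
\frac1{e(x)}-\frac x\gamma=\Big(1-\frac1\gamma\Big)\frac{x}{1+x},
$$

which gives the formula. PCA corresponds to $N=\Lambda$. The comparison follows because $N\preceq\Lambda$ and $x/(1+x)$ is operator monotone. □

### A.5 Proof of the minimax limit

*Proof of Theorem 3.6.* The maps $\mathcal A^\circ$ and $\mathcal B^\circ$ preserve the matrix interval $[0,I]$. By the resolvent identity, their Lipschitz constants there are at most $\|\Lambda^\circ\|/\gamma$ and $\|\Lambda^\circ\|$. Thus $\mathcal T^\circ$ is a contraction with constant $\tau$. Equation (8) proves part 1 and also shows that $\mathcal T^a(0)\to E_*$.

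For part 2, put $W=\sqrt p\,U$ and $F=\sqrt n\,\Phi$, and fix $\epsilon>0$. Give the statistician the additional observations $\sqrt sF$ and $\sqrt tW$, each with independent standard Gaussian noise. The values $s,t$ are known, independent, and uniform on $[0,\epsilon]$.

Let $C_t$ be the posterior covariance of the vectorized $W$. The Gaussian-channel identity $\frac{d}{dt}\mathbb E\operatorname{tr}C_t=-\mathbb E\|C_t\|_F^2$ (see Eldan 2020) gives, after averaging over $t$,

$$
\mathbb E\|C_t\|_F^2\le pk/\epsilon.
\tag{9}
$$

This remains true when one subject is omitted, and the analogous bound holds for $F$.

Omit all observations on subject 1. Let $\bar W$ be the resulting posterior mean, and let $W',W''$ be independent posterior draws. By (9), the matrix

$$
O=p^{-1}(W'-\bar W)^\top(W''-\bar W)
$$

satisfies $\mathbb E\|O\|_F^2\le k^2/(p\epsilon)$.

Given $f_1$ and the remaining data, $x_1$ is a posterior mixture of the laws $N(W\Lambda^{1/2}f_1/\sqrt p,I)$. Restrict the posterior to $\|W\|\le2\sqrt p$. This changes the mixture by $o_P(1)$ in total variation, and $\|\bar W\|\le3\sqrt p$ with probability tending to one. The $\chi^2$ divergence of the restricted mixture from $N(\bar W\Lambda^{1/2}f_1/\sqrt p,I)$ is the restricted posterior mean of

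$$
\exp(f_1^\top\Lambda^{1/2}O\Lambda^{1/2}f_1)-1.
$$

It tends to zero in probability, because $O$ is now bounded and tends to zero.

We may therefore replace $W$ by $\bar W$ in the law of $x_1$, changing the joint law by $o(1)$ in total variation. This changes the minimum mean squared error of each linear function of $f_1$ by $o(1)$, as follows by truncating that Gaussian variable.

Let $\Delta^{(n)}$ and $E^{(n)}$ be the expected posterior covariances, given all observations, of one row of $F$ and one row of $W$. The modified model is linear and Gaussian in $f_1$, so

$$
\Delta^{(n)}=\mathbb E\big\{(1+s)I+J+p^{-1}\Lambda^{1/2}\bar W^\top\bar W\Lambda^{1/2}\big\}^{-1}+o(1).
$$

Omitting data cannot reduce the expected posterior covariance, so $\mathbb E\,\bar W^\top\bar W/p\preceq I-E^{(n)}$. Operator convexity of inversion gives

$$
\Delta^{(n)}\succeq\big\{\epsilon I+\mathcal B(E^{(n)})^{-1}\big\}^{-1}-o(1)I.
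$$

Omitting one predictor instead, with the roles of $F$ and $W$ exchanged, gives

$$
E^{(n)}\succeq\big\{\epsilon I+\mathcal A(\Delta^{(n)})^{-1}\big\}^{-1}-o(1)I.
$$

Every limit point $E$ of $E^{(n)}$, as $n\to\infty$ and then $\epsilon\to0$, thus satisfies $E\succeq\mathcal T(E)$. By monotonicity, $E\succeq\mathcal T^a(0)$ for all $a$, and so $E\succeq E_*$.

Finally, decompose $W$ into its full posterior mean and a remainder. The mean contributes at most $I-E^{(n)}$ to $\mathbb E\,U^\top P_{\widehat S}U$, and the cross terms vanish. By (9), the remainder contributes at most $p^{-1}\sqrt{km_n}\,\mathbb E\|C_t\|_F=o(1)$ in trace. Since $\mathbb E\,U^\top U=I$, we obtain $\mathbb E\,E(\widehat S)\succeq E^{(n)}-o(1)I$, which proves part 2. □

### A.6 Proof of the logarithmic transition

*Proof of Theorem 3.7.* We may enlarge $m_n$ so that $m_n/\log n\to\infty$. Normalize $\Phi$ to a unit vector $\phi$, which changes $\ell$ by $O_P(n^{-1/2})$. Define

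$$
\alpha_j=\phi^\top t_j,\qquad\beta_j=U^\top v_j,\qquad
A_j=\sum_{i\le j}\alpha_i^2,\qquad B_j=\sum_{i\le j}\beta_i^2.
$$

Thus $B_a=1-E\{\mathcal K(a)\}$. Put

$$
\delta=n^{-1/2}\log^2n,\qquad a_0=\Big\lfloor\frac{\log n}{4\log\theta}\Big\rfloor,\qquad a_1=4a_0.
$$

All estimates below hold simultaneously with probability tending to one.

*Depths up to $a_0$.* Project the two vectors in (3) off $K_{j-1}$ and $T_j$, and normalize them to obtain $v_j$ and $t_{j+1}$. Their squared norms before normalization are $\gamma+O(\alpha_j^2+\delta)$ and $1+O(\beta_j^2+\delta)$. Hence

$$
\beta_j\doteq\sqrt{\ell/\gamma}\,\alpha_j+\zeta_j/\sqrt{\gamma n},\qquad
\alpha_{j+1}\doteq\sqrt\ell\,\beta_j+\tilde\zeta_j/\sqrt n.
$$

Here $\doteq$ means that each term on the right is multiplied by $1+O(\delta+\sigma)$, where $\sigma$ is the sum of the squares of all earlier $\alpha_i$ and $\beta_i$. The variables $\zeta_j,\tilde\zeta_j$ are components of $\sqrt n\,g_j,\sqrt n\,\tilde g_j$ along previously determined unit vectors. They are therefore independent standard Gaussians, independent of $\alpha_1$.

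Induction gives $|\alpha_j|+|\beta_j|\le C\theta^jn^{-1/2}\log n$ for $j\le a_0$. Indeed, this bound implies $\sigma=O(\delta)$, so every product of the error factors is $1+O(\delta\log n)$. Solving the recursion gives, uniformly in $j\le a_0$,

$$
\sqrt{\gamma n}\,\theta^{1-j}\beta_j=\sqrt{\ell n}\,\alpha_1+\zeta_1+\sum_{i=1}^{j-1}\theta^{-i}(\sqrt\ell\,\tilde\zeta_i+\zeta_{i+1})+o_P(1).
$$

Since $J=0$, the variable $\sqrt n\,\alpha_1$ is asymptotically centered Gaussian. It follows that $n\theta^{-2a_0}B_{a_0}$ converges in law to a positive multiple of $\chi_1^2$. In particular, $n^{-0.6}\le B_{a_0}=o(1)$.

*Depths from $a_0$ to $a_1$.* Let $u$ be a unit vector, and let $G_\perp$ have independent columns orthogonal to $u$. The squared projection $\pi$ of $u$ onto $\operatorname{col}(uw^\top+G_\perp)$ satisfies

$$
\frac{\pi}{1-\pi}=w^\top(G_\perp^\top G_\perp)^{-1}w.
$$

Apply this to (6) and to the representation of $K_a$ in Lemma A.1. There are $O(\log n)$ columns, so

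$$
\frac{A_{a+1}}{1-A_{a+1}}=\{\sqrt{\ell B_a}+O(\delta)\}^2,\qquad
\frac{B_{a+1}}{1-B_{a+1}}=\{\sqrt{\ell A_{a+1}/\gamma}+O(\delta)\}^2.
$$

Because $B_a\ge n^{-0.6}$, these relations give

$$
\frac1{B_{a+1}}=\Big(\frac{\theta^{-2}}{B_a}+\frac{\ell+\gamma}{\ell}\Big)\{1+O(n^{-1/6})\}.
\tag{10}
$$

The coefficients are positive, so the relative error accumulated over $O(\log n)$ steps is $o(1)$. The unperturbed recursion has fixed point $B=c$, where $c=1-e(\ell)$. Define

$$
\xi_n=n\theta^{-2a_0}\frac{B_{a_0}}{c-B_{a_0}}.
$$

Solving (10) gives $B_a=cx_a/(1+x_a)+o_P(1)$ uniformly on $[a_0,a_1]$. The same holds for $a<a_0$, where both sides vanish.

*Depths beyond $a_1$.* Here $x_a\to\infty$, and $B_a\ge B_{a_1}\to c$. By (7), equation (10) continues to hold with a uniform additive error $o_P(1)$. Since $\theta^{-2}<1$, we get $B_a=c+o_P(1)$ uniformly.

Substituting into $R=\ell-(\ell+\gamma)B_a$ and using $(\ell+\gamma)c=\ell-\gamma/\ell$ completes the proof. □
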